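\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,soul}
\usepackage[colorlinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\de}{\,\mathrm d}
\newcommand{\se}{\mathsf e}
\newcommand{\bc}{\mathbf c}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Limits of Score Matching for the Probability Flow ODE}
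\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A score estimate with $L^2$ error $\delta$ makes the reverse SDE of a score-based generative model accurate to within $\delta$ in total variation. We show that the probability flow ODE is exponentially less robust, even when its output law is judged in a weak metric. For every bounded data distribution in dimension $d$ and every $\log d\lesssim L\le d$, there is an estimate with $\delta\le e^{-cL}$, adding at most $L$ to the Lipschitz constant, for which the ODE collapses to a prescribed point. Thus the exponential Gr\"onwall bound is sharp. For smoother estimates we bound the sampling error by the $H^1$ score error, with no dimension factor, and we obtain a weak error linear in $\delta$ when the exact flow is stable. Finally, we construct data for which the $H^1$ bound is attained, up to logarithmic factors, by a one-dimensional marginal. In particular, the known rate $\delta^{1/2}$ is optimal even for the mean, and a smooth score error that is uniformly smaller than $e^{-d^c}$, with Lipschitz constant one, can shift the mean by $d^{0.49}$.
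\end{abstract}

\maketitle

\section{Introduction}

Score-based generative models \cite{ho,song} add noise to the data, learn the score of the noised distributions, and use it to drive a reverse process from noise back to data. The reverse process can be a stochastic differential equation (SDE) or a deterministic one, the probability flow ODE. With the exact score the two have the same marginals, and the ODE is often preferred because high-order integrators solve it in few steps.

Training controls only the $L^2$ error $\delta$ of the score. For the SDE this is enough. Girsanov's theorem bounds the total variation error by $\delta$ \cite{easy}, and efficient discretizations preserve this robustness \cite{benton,ccdr}. For the ODE the corresponding question has remained open:
\ul{Does a small score matching error force the deterministic dynamics to generate the right distribution, at least in a weak sense, and at what rate?}

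The known guarantees are of three kinds. For Lipschitz estimates, Wasserstein bounds carry a factor exponential in the Lipschitz constant \cite{albergo,flow,beyler}. Chen et al.\ \cite{fast} remove this factor by inserting stochastic corrector steps, and leave the purely deterministic case open. A second group of results assumes that the Jacobian of the estimate is accurate as well \cite{li,liang}. Finally, Huang, Huang and Lin \cite{hhl} assume only that the estimate has two bounded derivatives, and prove a total variation bound $\mathcal O(d^{3/4}\delta^{1/2})$. In their experiments the errors of means, covariances and one-dimensional marginals are linear in $\delta$, and they suggest that a sharper theorem may hold.

The known counterexamples leave room for such a theorem. Li et al.\ \cite{li} use a discontinuous estimate to round the output to a fine grid. This makes the total variation equal to one, but the output remains accurate in weak metrics. In the examples of Zhou \cite{zhou}, the moments of a discretization diverge while its law converges weakly. Cont \cite{cont} shows that a small loss does not certify the flow without uniform control of its regularity, and Cao et al.\ \cite{cao} show that Langevin dynamics is not robust to $L^2$ errors in high dimension. To our knowledge, no earlier result excludes a polynomial weak error bound for the ODE with a Lipschitz estimate, or a linear one with a smooth estimate.

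\subsection{Our Contributions}
We settle both questions.
\begin{itemize}
\item For Lipschitz estimates, the accuracy that the ODE requires is exponential in the Lipschitz constant. Theorem~\ref{t:collapse} proves this for \emph{every} bounded data distribution, and the failure is total: the output concentrates at a point of our choice. In particular, the corrector in \cite{fast} cannot be dropped, even in a weak metric.
\item For smoother estimates, Theorem~\ref{t:upper} bounds the total variation by the $H^1$ score error $\cJ$, and the weak error by $\mathcal O(\Lambda\delta+\cJ^2)$. Here $\Lambda$ is the Lipschitz constant of the \emph{exact} flow. Under the assumptions of \cite{hhl} we have $\cJ^2=\mathcal O(\delta)$, so the weak error is linear in $\delta$.
\item The factor $\Lambda$ cannot be replaced by a polynomial. Theorem~\ref{t:lower} constructs data for which a single mean is off by about $\cJ$, although the score error is exponentially small at every point. Hence the exponent $1/2$ of \cite{hhl} is optimal even for means and one-dimensional marginals.
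\item Theorem~\ref{t:uniform} shows that uniform accuracy $e^{-\mathcal O(T\sqrt d)}$ suffices for all bounded data, with no regularity of the estimate.
\end{itemize}

Several ingredients come from earlier work. The transport estimate behind Theorem~\ref{t:upper} is \cite[Theorem A.1]{hhl}, and related Frobenius-norm conditions appear in \cite{liang}. The first step of Theorem~\ref{t:collapse} is a Lipschitz version of the rounding in \cite{li}. Placing errors on sets of exponentially small mass is also used in \cite{cao,xun}. The data in Theorem~\ref{t:lower} form a sparse superposition code \cite{sparc}, and we exploit the sharp decoding transition of large codebooks, studied for diffusion models in \cite{biroli,xun}. Theorem~\ref{t:uniform} is a logarithmic stability estimate in the spirit of \cite{crippa}.

\subsection{Notations}
\begin{itemize}
\item A hat marks quantities driven by the estimated score. $W$ is a standard Gaussian vector.
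\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ is the Euclidean norm of the entries of a tensor.
\item $\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. For random variables, $\TV$ refers to their laws.
\item $c,C>0$ depend at most on the early stopping time $\tau$ and may change from line to line.
\end{itemize}

\section{Preliminaries}
\subsection{Score-based Generative Model}
Let $X\sim\mu_*$ be the data, $\lambda_t=e^{-t}$ and $\sigma_t=\sqrt{1-e^{-2t}}$. Let $q_t$ be the density of $\lambda_tX+\sigma_tW$, and put $\varrho_t=q_{T-t}$. Given a score estimate $s_t$, the exact and estimated probability flows on $[0,T-\tau]$ are
\begin{equation}\label{e:ode}
\partial_tY_t=V_t(Y_t),\quad V_t=x+\nabla\log\varrho_t,\qquad
\partial_t\widehat Y_t=\widehat V_t(\widehat Y_t),\quad \widehat V_t=x+s_t .
\end{equation}
We start both from $Y_0=\widehat Y_0\sim\varrho_0$, so $Y_t\sim\varrho_t$. We write $\widehat\varrho_t$ for the law of $\widehat Y_t$, and $Y,\widehat Y$ for the outputs at time $T-\tau$. A Gaussian start changes the output law by at most $\TV(\varrho_0,\mathcal N(0,I))$ in total variation.

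The score error is $\se_t=s_t-\nabla\log\varrho_t$. Its $L^2$ and $H^1$ sizes are defined by
\[
\delta^2=\int_0^{T-\tau}\E_{\varrho_t}|\se_t|^2\de t,\qquad
\cJ=\int_0^{T-\tau}\Bigl(\E_{\varrho_t}\|\nabla\se_t\|_F^2+\sigma_{T-t}^{-2}\,\E_{\varrho_t}|\se_t|^2\Bigr)^{1/2}\de t .
\]
The reverse SDE, with drift $x+2s_t$ and noise $\sqrt2\,\mathrm dB_t$, has total variation error at most $\delta$ \cite{easy}. This applies to every estimate constructed below.

\subsection{Signal-to-Noise Coordinates}
Write $\sigma=\sigma_{T-t}$, $r=\log(\lambda_{T-t}/\sigma)$ and $z=x/\sigma$. Then $\mathrm dr=\sigma^{-2}\mathrm dt$, and $r$ runs from $r_-=-\frac12\log(e^{2T}-1)$ to $r_+=-\frac12\log(e^{2\tau}-1)$. By Tweedie's formula, \eqref{e:ode} becomes
\begin{equation}\label{e:snr}
\dot z_r=m_r(z_r),\qquad \dot{\widehat z}_r=m_r(\widehat z_r)+f_r(\widehat z_r),
\end{equation}
where $m_r(z)=\E[e^rX\mid e^rX+W=z]$ and $f_r(z)=\sigma\se_t(\sigma z)$. Conversely,
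\[
\widehat V_t(x)=\sigma^{-1}(m_r+f_r)(x/\sigma)-e^{2r}x .
\]
The law $p_r$ of $z_r$ is that of $e^rX+W$, and $\delta^2=\int\E_{p_r}|f_r|^2\de r$. We denote the exact flow from $r$ to $r'$ by $\Phi_{r,r'}$, and the posterior given $e^rX+W=z$ by $P_{r,z}$. The derivatives of $m_r$ are the posterior cumulants of $e^rX$. In particular,
\[
H_r(z):=\nabla m_r(z)=\Cov_{P_{r,z}}(e^rX)\succeq0,
\]
so the distance between two exact trajectories never decreases.

\section{Main Results}
The following assumption is in force throughout.

\begin{assumption}\label{a:data}
The data distribution $\mu_*$ is supported in $[-1,1]^d$, the time $\tau\in(0,1]$ is fixed, and $T\ge2$.
\end{assumption}

We begin with Lipschitz estimates.

\begin{theorem}\label{t:collapse}
There are $c,C>0$ such that the following holds for $d\ge C$, $T\ge2\log d$ and $C\log d\le L\le d$. For every $\mu_*$ and every $x_0\in[-1,1]^d$ there is an estimate $s_t$, piecewise continuous in $t$, with
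\[
\delta\le e^{-cL},\qquad \Lip(\widehat V_t)\le\Lip(V_t)+L_t,\qquad \sup_tL_t\le L,\qquad\int_0^{T-\tau}L_t\de t\le L,
\]
such that
\[
\PP\bigl(|\widehat Y-x_0|\le e^{-cL}\bigr)\ge1-e^{-cd}.
\]
\end{theorem}

\begin{remark}
Gr\"onwall's inequality gives $(\E|\widehat Y-Y|^2)^{1/2}\le\sqrt T\delta\exp\int\Lip(\widehat V_t)\de t$. So for polynomial $T$ and every $\mu_*$ with $\int\Lip(V_t)\de t\le L$, the critical accuracy is $e^{-\Theta(L)}$. Taking $L$ to be a large multiple of $\log d$ gives a collapse with $\delta\le d^{-100}$.
\end{remark}

Next we consider differentiable estimates. Let $\Psi_t$ be the exact flow of \eqref{e:ode} from $t$ to $T-\tau$, and let $\Lambda=\sup_t\Lip(\Psi_t)$. This number does not depend on the estimate. See \cite{ms,cpz} for classes of data whose exact flow obeys dimension-free bounds.

\begin{theorem}\label{t:upper}
Suppose that $s_t$ and $\nabla s_t$ are continuous in $(t,x)$ and that $\nabla s_t$ is bounded. Then
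\[
\TV(\widehat Y,Y)\le\tfrac12\cJ,\qquad \E\min(1,|\widehat Y-Y|)\le2\Lambda\sqrt T\,\delta+5\cJ^2 .
\]
\end{theorem}

\begin{remark}\label{r:hhl}
Suppose, as in \cite{hhl}, that the first and second partial derivatives of $s_t$ are bounded by $L\ge1$. Those of $\se_t$ are then bounded by $CL$. Since $\E_{\varrho_t}|\nabla\log\varrho_t|^2\le Cd$, integration by parts gives
\[
\E_{\varrho_t}\|\nabla\se_t\|_F^2=-\E_{\varrho_t}\langle\se_t,\Delta\se_t+\nabla\se_t\nabla\log\varrho_t\rangle\le CLd^{3/2}(\E_{\varrho_t}|\se_t|^2)^{1/2}.
\]
Hence $\cJ^2\le CL(Td)^{3/2}\delta$ for $\delta\le1$. The first bound of Theorem~\ref{t:upper} recovers the rate $d^{3/4}\delta^{1/2}$, and the second is linear in $\delta$.

In total variation, both exponents of $d^{3/4}\delta^{1/2}$ are sharp. Take $X=0$, $u=(1,\dots,1)/\sqrt d$ and $\rho=\delta^{1/2}d^{-3/4}$, and suppose $\kappa:=\delta/\rho=d^{3/4}\delta^{1/2}\le1$. Put $f_r(z)=\delta u\sin(\langle u,z\rangle/\rho)$ on $[r_+-1,r_+]$. Its partial derivatives of order one and two are at most one. The phase $y=\langle u,\widehat z\rangle/\rho$ solves $\dot y=\kappa\sin y$, so the probability of $\{\cos y<0\}$ increases by at least $c\kappa$.
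\end{remark}

The last example is invisible to weak metrics. The next theorem shows that, for suitable data, the same loss appears in the mean.

\begin{theorem}\label{t:lower}
There are $c,C>0$ such that the following holds for $C\le L\le\sqrt d$. There exist $\mu_*$ with $\sup_t\Lip(V_t)\le L$ and a scale $0<\rho\le\exp(-L^c)$ with the following property. For every $0<J\le\sqrt d/L$ there are a unit vector $u$ and a smooth gradient field $s_t$, exact for $t\le T-\tau-1$, such that
\[
\sup_{t,x}\|\nabla^k\se_t(x)\|_F\le J\rho^{1-k}\quad(k=0,1,2),\qquad \sup_{t,x}\|\nabla\se_t(x)\|\le1,
\]
and
\[
\E\langle u,\widehat Y\rangle-\E\langle u,Y\rangle\ge\frac JL,\qquad
\TV\bigl(\langle u,\widehat Y\rangle,\langle u,Y\rangle\bigr)\ge\min\Bigl(\frac JL,\,0.99\Bigr).
\]
\end{theorem}

\begin{remark}
Three choices of the parameters are of interest.
\begin{itemize}
\item[(1)] Take $L=d^{\varepsilon}$ and $J=\sqrt d/L$. The score error is at most $\sqrt d\exp(-d^{c\varepsilon})$ everywhere, so the SDE is exponentially accurate. The mean of the ODE output is off by $d^{1/2-2\varepsilon}$.
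\item[(2)] Take $L=(\log d)^{2/c}$ and $J\le1$. Then $\cJ\le CJ$ and $\delta\le Jd^{-\log d}$. The first bound of Theorem~\ref{t:upper} is attained by one marginal, up to logarithmic factors.
\item[(3)] Take $L=\sqrt d$ and $J=\rho$. The estimate has bounded first and second partial derivatives, $\delta\le\rho^2$, and the mean is off by at least $\rho/\sqrt d$. So the assumptions of \cite{hhl} allow no bound $\mathrm{poly}(d)\,\delta^\beta$ with $\beta>1/2$, even for the mean. Runge--Kutta solutions converge to $\widehat Y$ as the step size tends to zero, so adding a discretization term does not rescue such a bound.
\end{itemize}
\end{remark}

Our last result limits how small a harmful uniform error can be.

\begin{theorem}\label{t:uniform}
Suppose $\sup_{t,x}|\se_t(x)|\le\delta_\infty<1$. Then every solution of the estimated ODE satisfies
\[
\E\min(1,|\widehat Y-Y|)\le\frac{CT\sqrt d}{\log(1/\delta_\infty)} .
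\]
\end{theorem}

\subsection{Proof Outline}
The upper bounds are proved in Appendix~\ref{s:upper}. For Theorem~\ref{t:upper} we follow the ratio $\widehat\varrho_t/\varrho_t$ along the estimated trajectory. It reaches $2$ with probability $\mathcal O(\cJ^2)$, and until then the $L^2$ error controls the error that the sampler actually meets.

For Theorem~\ref{t:collapse} (Appendix~\ref{s:collapse}), a field of amplitude about $2^{-n}$ first pulls most coordinates close to the grid $2^{-n}\ZZ$. The sampler now lies in a set of mass $e^{-d}$, where further errors cost almost nothing in $L^2$. We then double the grid spacing $n$ times, at a constant Lipschitz cost each time. At spacing one, the true field can be replaced by a contraction towards $x_0$.

Theorem~\ref{t:lower} allows no large errors anywhere, so the exact flow must do the amplification. In Appendix~\ref{s:data} the data are sparse sums of nearly orthogonal vectors, with amplitudes on $K$ levels. The flow recognizes these vectors level by level. Each level has a hidden intensity, so recognizing one vector raises the posterior intensity and speeds up the remaining candidates. A small advance of one recognition therefore produces a slightly larger advance of the later ones. We make this rigorous by proving that the posterior correlations are nonnegative and by constructing a growing subsolution of the linearized flow. In Appendix~\ref{s:bias} we use the heat semigroup to find a tiny, rapidly oscillating gradient field that moves mass towards the points whose output has a larger value of one coordinate.

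\section{Conclusion}
The $L^2$ score error governs the reverse SDE, while in the worst case the $H^1$ error governs the probability flow ODE, even for a single mean. For Lipschitz estimates the critical $L^2$ accuracy is $e^{-\Theta(L)}$. For estimates with two bounded derivatives the optimal exponent of $\delta$ is $1/2$, and it improves to $1$ in weak metrics when the exact flow is stable.

For uniform errors our bounds do not match. The critical accuracy lies between $\exp(-CT\sqrt d)$ and $\exp(-d^c)$, and our $c$ is very small. Also, our estimates are adversarial. They show what the training loss can certify, and do not assert that training produces such errors.

\appendix

\section{Error Estimates along Probability Flow}\label{s:upper}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Put $g_t=\nabla\cdot\se_t+\langle\se_t,\nabla\log\varrho_t\rangle$ and $w_t=(\widehat\varrho_t/\varrho_t)(\widehat Y_t)$. Liouville's formula and the continuity equation for $\varrho_t$ give
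\begin{equation}\label{e:ratio}
\frac{\mathrm d}{\mathrm dt}\log w_t=-g_t(\widehat Y_t),\qquad w_0=1 .
\end{equation}
Fix $t$, let $U=\lambda_{T-t}X+\sigma W$, and put $h(w)=\sigma^{-1}\se_t(\lambda_{T-t}X+\sigma w)$. Since $\nabla\log\varrho_t(U)=-\E[W\mid U]/\sigma$, we have $g_t(U)=\E[\nabla\cdot h(W)-\langle h(W),W\rangle\mid U]$. Jensen's inequality and Gaussian integration by parts yield
\[
\E_{\varrho_t}g_t^2\le\E|h|^2+\E\tr\bigl((\nabla h)^2\bigr)\le\sigma^{-2}\E_{\varrho_t}|\se_t|^2+\E_{\varrho_t}\|\nabla\se_t\|_F^2 .
\]
Thus $\int\|g_t\|_{L^2(\varrho_t)}\de t\le\cJ$. By \eqref{e:ratio},
\[
2\TV(\widehat Y,Y)=\E|1-w_{T-\tau}^{-1}|\le\int\E\bigl[w_t^{-1}|g_t(\widehat Y_t)|\bigr]\de t=\int\E_{\varrho_t}|g_t|\de t\le\cJ .
\]

Let $\theta$ be the first time at which $w_t=2$. For $\phi\ge0$ we have $\E[\phi(\widehat Y_t)\mathbf 1_{t<\theta}]\le2\E_{\varrho_t}\phi$. By \eqref{e:ratio} and the inequalities of Markov and Minkowski,
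\[
\PP(\theta\le T-\tau)\le\frac1{(\log2)^2}\E\Bigl(\int|g_t(\widehat Y_t)|\mathbf 1_{t<\theta}\de t\Bigr)^2\le5\cJ^2 .
\]
Finally $\frac{\mathrm d}{\mathrm dt}\Psi_t(\widehat Y_t)=(\nabla\Psi_t\,\se_t)(\widehat Y_t)$, so $|\widehat Y-Y|\le\Lambda\int|\se_t(\widehat Y_t)|\de t$. On the event that $w_t$ never reaches $2$, the expectation of the right side is at most $2\Lambda\sqrt T\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:uniform}]
We use the standard identity $\frac{\mathrm d}{\mathrm d\gamma}\E\Sigma_\gamma=-\E\Sigma_\gamma^2$ for $\Sigma_\gamma=\Cov(X\mid\sqrt\gamma X+W)$; see \cite{benton}. The function $\mathcal M(r)=\E\tr H_r(z_r)$ lies in $[0,d]$, because $H_r$ is also the posterior covariance of $W$. The identity gives $\mathcal M'=2\mathcal M-2\E\|H_r(z_r)\|_F^2$. Hence $\int\E\|H_r(z_r)\|_F^2\de r\le CTd$, and so
\[
\E\int_{r_-}^{r_+}\|H_r(z_r)\|\de r\le CT\sqrt d .
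\]
Since $e^r|X|\le C\sqrt d$, the bound $|z'-z|\le c/\sqrt d$ implies $P_{r,z'}\le2P_{r,z}$ and therefore $H_r(z')\preceq2H_r(z)$. As long as $|\widehat z_r-z_r|\le c/\sqrt d$, it follows that
\[
\tfrac{\mathrm d}{\mathrm dr}|\widehat z_r-z_r|\le2\|H_r(z_r)\|\,|\widehat z_r-z_r|+\delta_\infty .
\]
We may assume that $\log(1/\delta_\infty)$ exceeds a large multiple of $T\sqrt d$. If $\int\|H_r(z_r)\|\de r\le\frac18\log(1/\delta_\infty)$, then Gr\"onwall's inequality and continuity give $|\widehat z_r-z_r|\le CT\delta_\infty^{3/4}\le\delta_\infty^{1/2}$ throughout. By Markov's inequality, the complementary event has probability at most $CT\sqrt d/\log(1/\delta_\infty)$.
\end{proof}

\section{Collapse under Lipschitz Score Estimates}\label{s:collapse}

Fix a sufficiently small absolute constant $\varepsilon>0$. Constants $c,C$ in this appendix may depend on it. Let $\chi$ be the piecewise linear function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$.

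\begin{lemma}\label{l:round}
For $n\ge1$ and large $d$ there is a field $b_u$, $0\le u\le1$, piecewise continuous in $u$, such that:
\begin{itemize}
\item[(a)] $\Lip(b_u)\le Cn$ and $|b_u|\le Cn\sqrt d$;
\item[(b)] for each $u$, either $|b_u|\le Cn\sqrt d\,2^{-n}$ everywhere, or $\PP(b_u(W)\ne0)\le e^{-d}$;
\item[(c)] with probability at least $1-e^{-cd}$, the time-one flow maps $W$ to within $2\varepsilon\sqrt d$ of $\mathcal Z=\{k\in\ZZ^d:|k|\le6\sqrt d\}$.
\end{itemize}
\end{lemma}

\begin{proof}
We use $n+1$ stages of bounded duration, and at the end rescale time to $[0,1]$. Note that a subset of $\RR$ with period at most $1$, occupying a fraction $\theta$ of each period, has standard Gaussian measure at most $2\theta$.

In stage $0$, put $\ell_0=2^{-n}$ and let every coordinate follow $\dot x=-\ell_0\sin(2\pi x/\ell_0)$. Call a coordinate good if it starts at distance at least $\varepsilon^2\ell_0/4$ from $\ell_0(\ZZ+\frac12)$. After a time $C$, all good coordinates are within $\varepsilon\ell_0$ of $\ell_0\ZZ$. Each coordinate is bad with probability at most $\varepsilon^2$. So, with probability at least $1-e^{-cd}$, at most $2\varepsilon^2d$ coordinates are bad and $|W|\le2\sqrt d$. We work on this event.

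In stage $k=1,\dots,n$, put $\ell=2^{k-1}\ell_0\le\frac12$. By induction, the good coordinates start within $\varepsilon\ell$ of $\ell\ZZ$. Fix a $2$-periodic Lipschitz function $\beta$ with $\beta(x)=-x$ on $[-\frac14,\frac54]$. Let every coordinate follow $\dot x=\ell\beta(x/\ell)$ for time $\log(2/\varepsilon)$. At time $v$ of the stage, the good coordinates are within $\varepsilon\ell$ of
\[
A_v=\ell\,(2\ZZ+\{0,e^{-v}\}),
\]
and they end within $\varepsilon\ell$ of $2\ell\ZZ$. Every real number is within $\ell$ of $A_v$, so $\dist(x,A_v^d)\le2\varepsilon\ell\sqrt d$ along the trajectory. We may therefore multiply the field by $\chi(\dist(x,A_v^d)/(\varepsilon\ell\sqrt d))$ without changing the trajectory. The field has norm at most $C\ell\sqrt d$, so the product is $C$-Lipschitz. Where it is nonzero, at least half of the coordinates are within $5\varepsilon\ell$ of $A_v$. This set has Gaussian measure at most $2^d(20\varepsilon)^{d/2}\le e^{-d}$.

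This proves (a) and (b). In each stage a coordinate moves by at most one period, hence by at most $3$ in total. The final point has norm at most $5\sqrt d$ and is within $2\varepsilon\sqrt d$ of $\ZZ^d$, which gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:collapse}]
On $[r_-,r_-+2]$ we have $e^r|X|\le1/d$. So $\Phi_r:=\Phi_{r_-,r}$ satisfies $|\Phi_r(z)-z|\le1$ and $\|\nabla\Phi_r-I\|,\|\nabla^2\Phi_r\|\le1/d$ there. The density of $p_{r_-}$ relative to the standard Gaussian has second moment $\E\exp(e^{2r_-}\langle X,X'\rangle)\le2$, where $X'$ is an independent copy of $X$. Thus $p_{r_-}(A)\le2\PP(W\in A)^{1/2}$ for every $A$.

For $r\le r_-+1$ put $f_r=(\nabla\Phi_r\,b_{r-r_-})\circ\Phi_r^{-1}$. Then $\Phi_r^{-1}(\widehat z_r)$ follows the field $b$. By Lemma~\ref{l:round},
\[
\Lip(f_r)\le Cn,\qquad \E_{p_r}|f_r|^2\le Cn^2d\,(4^{-n}+e^{-d/2}).
\]
With probability at least $1-e^{-cd}$, the point $\widehat z_{r_-+1}$ is within $4\varepsilon\sqrt d$ of $\Phi_{r_-+1}(\mathcal Z)$. This set has at most $C_0^d$ elements, where $C_0$ does not depend on $\varepsilon$.

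For $r>r_-+1$ put $\bar z_r=e^rx_0/\lambda_\tau$, $n_r=n\mathbf 1_{r\le r_-+2}$ and $g_r(z)=\bar z_r-n_r(z-\bar z_r)$. Let $\mathcal Z_r$ be the image of $\Phi_{r_-+1}(\mathcal Z)$ under the flow of $g$, and define
\[
f_r=\chi_r\,(g_r-m_r),\qquad \chi_r(z)=\chi\bigl(\dist(z,\mathcal Z_r)/(2\varepsilon\sqrt d)\bigr).
\]
The flow of $g$ does not expand distances. On the event above, $\widehat z_r$ therefore stays in $\{\chi_r=1\}$ and follows $g$. Since $\sigma_\tau\bar z_{r_+}=x_0$, we get $|\widehat Y-x_0|\le C\sqrt d\,e^{-n}$.

We have $p_r\le(2\pi)^{-d/2}$, and a ball of radius $6\varepsilon\sqrt d$ has volume at most $(2\pi e)^{d/2}(6\varepsilon)^d$. Hence $p_r(\chi_r\ne0)\le(10C_0\varepsilon)^d\le e^{-d}$. On this set $|g_r-m_r|\le C\sqrt d\,(e^r+n_r)$. Altogether,
\[
\delta^2\le Cn^2d\,(4^{-n}+e^{-d/2}).
\]
For $r>r_-+1$, the field $\widehat V_t$ is a convex combination, with weight $\chi_r$, of $V_t$ and an affine field with Lipschitz constant at most $C(e^r+n_r)$. As $\Lip(\chi_r)\le C/\sqrt d$, we may take $L_t=C(e^r+n_r)$ at all times. Choose $n=\lfloor L/C_1\rfloor$ with $C_1$ large. The condition $C\log d\le L\le d$ absorbs the polynomial factors.
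\end{proof}

\section{Construction of the Data Distribution}\label{s:data}

Let $M$ be a large integer. Asymptotic notation refers to $M\to\infty$. Put
\begin{gather*}
K=M^4,\qquad \epsilon=1/M,\qquad b=M^{12},\qquad R=b^2,\qquad \Omega=64\log b,\\
\eta=b^{-300},\qquad n=\lceil e^{b^2/2}\rceil,\qquad N=4b^2\eta^{-2}+1 .
\end{gather*}
By Hoeffding's inequality and a union bound, there are $\varsigma_1,\dots,\varsigma_n\in\{\pm(N-1)^{-1/2}\}^{N-1}$ with pairwise inner products in $[-\eta,\eta]$. The unit vectors $\bc_w=(\sqrt\eta,\sqrt{1-\eta}\,\varsigma_w)\in\RR^N$ have a Gram matrix $G$ with off-diagonal entries in $[0,2\eta]$.

Put $r_*=-KM/b$. Split $[r_*,0]$ into consecutive windows $I_1,\dots,I_K$ of length $M/b$, with midpoints $r_j$, and let $a_j(r)=be^{r-r_j}$. On $[r_*,0]$ we have $a_j=(1+o(1))b$ and $a_j-a_{j+1}=(1+o(1))M$. Moreover,
\begin{equation}\label{e:levels}
|a_j-b|\le0.6M\ \text{ on }I_j,\qquad |a_j-b|\ge0.4M\ \text{ off the interior of }I_j .
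\end{equation}

A \emph{configuration} consists of $\omega\in\{0,1\}^K$ and disjoint sets $A_1,\dots,A_K\subset\{1,\dots,n\}$, each of size at most $M$. Give it probability proportional to
\[
e^{(\sum_j\omega_j/K)^2}\prod_{j=1}^K\bigl((1+\epsilon\omega_j)e^{-b^2/2}\bigr)^{|A_j|}.
\]
Put $x_w=a_j(0)$ if $w\in A_j$, and $x_w=0$ if $w$ is in no $A_j$. The data vector is $X=\sum_wx_w\bc_w$, so $|X|\le\sum_wx_w\le R$. In this appendix, $m_r,p_r,\Phi$ refer to this $X$, and $P_{r,z}$ is the posterior on configurations. Let $\xi$ be the first basis vector of $\RR^N$.

\begin{proposition}\label{p:amplify}
For $z\sim p_{r_*}$, with probability $1-o(1)$,
\[
|\Phi_{r_*,0}(z+e^{-M}\xi)-\Phi_{r_*,0}(z)|>\eta .
\]
\end{proposition}

\subsection{Typical Trajectories}
Write $\zeta_w=\langle\bc_w,z_r\rangle$ along the exact trajectory, and define $h_j$ by
\begin{equation}\label{e:h}
\log h_j(\zeta)=a_j(\zeta-b)-\tfrac12(a_j-b)^2=\tfrac12(\zeta^2-b^2)-\tfrac12(\zeta-a_j)^2 .
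\end{equation}
The posterior $P_{r,z_r}$ is proportional to
\begin{equation}\label{e:post}
e^{-D}\,e^{(\sum_j\omega_j/K)^2}\prod_j\prod_{w\in A_j}(1+\epsilon\omega_j)h_j(\zeta_w),
\end{equation}
where $D=\frac12e^{2r}\sum_{w\ne w'}G_{ww'}x_wx_{w'}\in[0,\eta R^2]$. Deleting $w$ from $A_j$ is injective and does not increase $D$. Together with \eqref{e:snr}, this gives
\begin{equation}\label{e:speed}
P_{r,z_r}(w\in A_j)\le2h_j(\zeta_w),\qquad 0<\dot\zeta_w=\sum_ja_jP_{r,z_r}(w\in A_j)+\mathcal O(\eta R)\le R .
\end{equation}
The sets $\cA_j(r)=\{w:|\zeta_w-a_j|\le M/4\}$ are disjoint. Call a configuration \emph{admissible} at time $r$ if $A_j\subset\cA_j(r)$ for all $j$.

\begin{lemma}\label{l:good}
With probability $1-o(1)$, the following hold for all $r\in[r_*,0]$.
\begin{itemize}
\item[(i)] $P_{r,z_r}(\text{not admissible})\le e^{-M^2/200}$.
\item[(ii)] $P_{r,z_r}(|A_j|>M/100)\le1/10$ for every $j$.
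\item[(iii)] For every $w$, either $\zeta_w<b+\Omega/b$, or $|\zeta_w-a_j|\le\sqrt\Omega$ for some $j$.
\item[(iv)] $\max_w|\zeta_w(r_*)|\le b$, and $\cE:=\{w:\zeta_w(0)>b+\Omega/b\}$ satisfies $K/4\le|\cE|\le KM$.
\end{itemize}
\end{lemma}

\begin{proof}
Under the prior, given $\omega$ and the other sets, the probabilities of $|A_j|=l+1$ and $|A_j|=l$ have ratio $(1+o(1))/(l+1)$ for $l<M$. So $\PP(|A_j|>M/100)$ is smaller than any power of $1/M$. Also $A_j$ is nonempty with conditional probability at least $0.4$, so at least $K/4$ of the sets are nonempty with probability $1-o(1)$.

At a fixed time we may realize $z_r$ as $e^rX+W$. Then $\zeta_w=e^rx_w+W_w+\mathcal O(\eta R)$, where each $W_w=\langle\bc_w,W\rangle$ is standard normal and independent of the configuration. At most $KM$ indices have $x_w\ne0$. Union bounds give
\begin{gather*}
\PP\bigl(\max_w|W_w|>b-b^{-2}\bigr)=\mathcal O(1/b),\qquad \PP\bigl(\max_wW_w>b+\Omega/(2b)\bigr)\le2e^{-\Omega/2},\\
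\PP\bigl(\max_{x_w\ne0}|W_w|>y\bigr)\le2KMe^{-y^2/2}.
\end{gather*}
Applied at $r_*$ and at $0$, these and \eqref{e:levels} prove (iv).

Now take a time grid of mesh $b^{-5}$. The choice $y=\sqrt\Omega/2$ gives (iii), with room to spare, at all grid times. Next, the mean of a posterior probability is the corresponding unconditional probability. So the choice $y=M/6$ and Markov's inequality give (i) and (ii) at all grid times, with $M/5$ in place of $M/4$ and with the bounds halved.

Between grid times, $\zeta_w$ and $a_j$ move by at most $b^{-3}$. The log-weight $e^r\langle X,z_r\rangle-\frac12e^{2r}|X|^2$ of a configuration has time derivative
\begin{equation}\label{e:U}
U=\sum_j\sum_{w\in A_j}a_j(\zeta_w-a_j+\dot\zeta_w)-2D .
\end{equation}
By (iv) and \eqref{e:speed}, $|U|\le4R^2$. Thus the posterior changes by a factor $1+o(1)$ between grid times, and (i)--(iii) hold at all times.
\end{proof}

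From now on we fix a trajectory with these four properties.

\subsection{Positive Correlations}
Fix $r$. For $w\in\cA_j$ write $h_w=h_j(\zeta_w)$ and $\chi_w=\mathbf 1_{w\in A_j}$. Let $Q$ be the law on all binary vectors $(\omega,\chi)$ proportional to
\[
e^{(\sum_j\omega_j/K)^2}\prod_j\prod_{w\in\cA_j}\bigl((1+\epsilon\omega_j)h_w\bigr)^{\chi_w}.
\]
Under $Q$, the $\chi_w$ are independent given $\omega$. For $|z'-z_r|\le\eta$, let $P'$ be $P_{r,z'}$ conditioned on admissibility, with the sets $\cA_j$ still defined by $z_r$. Let $\Gamma(z')$ be the $n\times n$ covariance matrix of $e^rx$ under $P'$.

\begin{lemma}\label{l:pos}
The following statements hold.
\begin{itemize}
\item[(a)] $S_j:=\sum_{w\in\cA_j}\min(1,h_w)\le M/20$ for every $j$.
\item[(b)] The joint law of $\omega$ and at most two of the $\chi_w$ under $P'$ has density $1+\mathcal O(\eta R^2)$ relative to their law under $Q$.
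\item[(c)] $\operatorname{Var}_Q\omega_j\ge c$ and $\Cov_Q(\omega_j,\omega_{j'})\ge0$ for all $j,j'$.
\item[(d)] $\Gamma(z')$ has nonnegative entries. The entries of $\Cov_{P_{r,z'}}(e^rx)-\Gamma(z')$ have absolute sum at most $e^{-M^2/300}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the event that $\sum_{w\in\cA_j}\chi_w\le M$ for all $j$. By \eqref{e:post}, $P'$ has density $1+\mathcal O(\eta R^2)$ relative to $Q(\cdot\mid\mathcal C)$.

Under $Q(\cdot\mid\mathcal C,\omega)$, the probabilities of $|A_j|=l+1$ and $|A_j|=l$ have ratio at least $(S_j-l)/(l+1)$ for $l<M$, as one sees by adding one element to $A_j$. If $S_j>M/20$, this ratio is at least $2$ for $l\le M/100$. Then $|A_j|\le M/100$ has probability at most $1/2$, which contradicts Lemma~\ref{l:good}(i) and (ii). This proves (a).

By (a), the mean of $\sum_{w\in\cA_j}\chi_w$ under $Q(\cdot\mid\omega)$ is at most $M/10$. Chernoff's bound gives $Q(\mathcal C^c\mid\omega,\chi_w,\chi_{w'})\le e^{-M/2}$, which proves (b).

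Fix distinct $w\in\cA_j$ and $w'\in\cA_{j'}$, and let $Q^*=Q(\cdot\mid\chi_w=\chi_{w'}=0)$. Under both $Q$ and $Q^*$, the law of $\omega$ is proportional to
\[
\exp\Bigl(\bigl(\textstyle\sum_k\omega_k/K\bigr)^2+\sum_k\beta_k\omega_k\Bigr)\qquad\text{with }0\le\beta_k\le\epsilon S_k\le1 .
\]
So every value of a pair $(\omega_k,\omega_{k'})$, $k\ne k'$, has probability at least $c$. For a binary pair with probabilities $\pi_{ab}$, the covariance is $\pi_{11}\pi_{00}-\pi_{10}\pi_{01}$, and the odds ratio is $\pi_{11}\pi_{00}/(\pi_{10}\pi_{01})$. Summing out the other coordinates and applying Cauchy--Schwarz shows that the odds ratio of $(\omega_k,\omega_{k'})$ is at least $e^{2/K^2}$. Hence all covariances are at least $cK^{-2}$ under both laws, and (c) follows.

The odds ratio of $(\chi_w,\chi_{w'})$ under $Q$ equals
\[
\frac{\E_{Q^*}[(1+\epsilon\omega_j)(1+\epsilon\omega_{j'})]}{\E_{Q^*}[1+\epsilon\omega_j]\;\E_{Q^*}[1+\epsilon\omega_{j'}]}\ge1+c\epsilon^2K^{-2}.
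\]
Since $\epsilon^2K^{-2}\gg\eta R^2$, part (b) shows that it exceeds $1$ under $P'$ as well. So $\Gamma(z')\ge0$ entrywise. The last claim follows from Lemma~\ref{l:good}(i), the bound $P_{r,z'}\le2P_{r,z_r}$, and $\sum_wx_w\le R$.
\end{proof}

\subsection{A Growing Subsolution}
Let $\cT_r=\{w\in\cE:\zeta_w(r)\le b+\Omega/b\}$. This set starts as $\cE$ and decreases to the empty set. If $\zeta_w\le b-\Omega/(2b)$, then \eqref{e:h} and \eqref{e:speed} give $\dot\zeta_w\le b^{-2}$. So an index that starts below $b-\Omega/b$ cannot belong to $\cE$, and
\begin{equation}\label{e:band}
|\zeta_w-b|\le\Omega/b\qquad\text{for }w\in\cT_r .
\end{equation}

Let $r\in I_i$. Write $a=a_i$, $\pi=P_{r,z_r}(\omega_i=1)$ and $\Pi=\pi(1-\pi)$. By Lemma~\ref{l:pos}, $\Pi\ge c$. For $w\in\cT_r$ put $h_w=h_i(\zeta_w)$ and
\begin{gather*}
g_w^0=\frac{h_w}{1+h_w},\qquad g_w^1=\frac{(1+\epsilon)h_w}{1+(1+\epsilon)h_w},\qquad \gamma_w=g^1_w-g^0_w,\qquad g_w=g_w^0+\pi\gamma_w,\\
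\nu_w=(1-\pi)g_w^0(1-g_w^0)+\pi g_w^1(1-g_w^1).
\end{gather*}
By \eqref{e:levels} and \eqref{e:band}, such a $w$ is in no $\cA_j$ with $j\ne i$. If it is not in $\cA_i$ either, then $h_w\le e^{-M^2/40}$ by \eqref{e:h}. In both cases, \eqref{e:speed} and Lemmas~\ref{l:good}(i) and \ref{l:pos}(b) give, for $w,w'\in\cT_r$,
\begin{equation}\label{e:approx}
\dot\zeta_w=ag_w+\mathcal O(b^{-280}),\qquad \Gamma_{ww'}(z')=a^2\bigl(\nu_w\mathbf 1_{w=w'}+\Pi\gamma_w\gamma_{w'}\bigr)+\mathcal O(b^{-280}).
\end{equation}
Define
\[
y_w=\frac{e^{(a-b)^2/2}\,g_w}{1+\epsilon\pi},\qquad \Sigma=a^2\sum_{w\in\cT_r}\gamma_wg_w .
\]

\begin{lemma}\label{l:sub}
For $r\in I_i$, $w\in\cT_r$ and $|z'-z_r|\le\eta$, we have $e^{-2\Omega}\le y_w\le e^{2\Omega}$ and
\[
\sum_{w'\in\cT_r}\Gamma_{ww'}(z')\,y_{w'}-\dot y_w\ge\bigl(c\epsilon\Sigma-2bM^6g_w-3\Omega\bigr)y_w .
\]
\end{lemma}

\begin{proof}
We have $\frac12\min(1,h_w)\le g_w\le2h_w$ and $e^{(a-b)^2/2}h_w=e^{a(\zeta_w-b)}$. With \eqref{e:band}, this bounds $y_w$. Since $KMe^{4\Omega}b^{-280}=o(1)$, equation \eqref{e:approx} yields
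\begin{equation}\label{e:Gy}
\frac1{y_w}\sum_{w'\in\cT_r}\Gamma_{ww'}y_{w'}\ge a^2\nu_w+\frac{\gamma_w}{g_w}\Pi\Sigma-1 .
\end{equation}

Next, $\dot\pi$ is the posterior covariance of $\omega_i$ with the variable $U$ in \eqref{e:U}. By Lemmas~\ref{l:good}(i) and \ref{l:pos}(a),(b),
\[
\dot\pi=\sum_j\sum_{w'\in\cA_j}a_j(\zeta_{w'}-a_j+\dot\zeta_{w'})\Cov_Q(\omega_i,\chi_{w'})+o(1).
\]
For $w'\in\cA_j$, the conditional mean of $\chi_{w'}$ given $\omega$ is an increasing affine function of $\omega_j$. So Lemma~\ref{l:pos}(c) shows that each covariance lies in $[0,\min(1,h_{w'})]$. The terms containing $\zeta_{w'}-a_j$ sum to at least $-2b\cdot\frac M4\cdot K\cdot\frac M{20}$. The terms containing $\dot\zeta_{w'}$ are nonnegative, and we keep only those with $w'\in\cT_r$. Using \eqref{e:approx}, we obtain
\begin{equation}\label{e:pi}
\dot\pi\ge\Pi\Sigma-bM^6 .
\end{equation}

Since $\dot a=a$,
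\begin{equation}\label{e:logh}
\frac{\dot h_w}{h_w}=a\dot\zeta_w+a(\zeta_w-a)\le a^2g_w-a(a-b)+2\Omega .
\end{equation}
Differentiating $y_w$ gives
\[
\frac{\dot y_w}{y_w}=a(a-b)+\frac{\nu_w}{g_w}\frac{\dot h_w}{h_w}-\psi_w\dot\pi,\qquad \psi_w:=\frac{\epsilon}{1+\epsilon\pi}-\frac{\gamma_w}{g_w}.
\]
A direct computation shows that $\gamma_w/g_w=\epsilon/(1+\epsilon\pi+(1+\epsilon)h_w)$, so $0\le\psi_w\le g_w$. Also $0\le1-\nu_w/g_w\le2g_w$ and $|a(a-b)|\le bM$. Inserting \eqref{e:pi} and \eqref{e:logh}, we get
\[
\frac{\dot y_w}{y_w}\le a^2\nu_w+\frac{\gamma_w}{g_w}\Pi\Sigma-\frac\epsilon2\Pi\Sigma+2bM^6g_w+2\Omega .
\]
Subtracting this from \eqref{e:Gy} proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{p:amplify}}
Let $z'_r$ be the exact trajectory from $z_{r_*}+e^{-M}\xi$, and suppose that $|z'_0-z_0|\le\eta$. Distances do not decrease, so $|z_r'-z_r|\le\eta$ throughout. Put $v_w=\langle\bc_w,z_r'-z_r\rangle$. Then $v_w(r_*)=\sqrt\eta\,e^{-M}$ and $\dot v=G\bar Cv$, where $\bar C$ is the average of $\Cov_{P_{r,z'}}(e^rx)$ over the segment from $z_r$ to $z_r'$. Let $\bar\Gamma$ be the same average of $\Gamma(z')$.

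While $v\ge0$, Lemma~\ref{l:pos}(d) gives $\dot v_w\ge(\bar\Gamma v)_w-e^{-M^2/300}$, because $G$ has unit diagonal and entries in $[0,1]$. By continuity, $v_w\ge\frac12\sqrt\eta\,e^{-M}$ for all $w$ and $r$. Consequently $\dot v_w\ge(\bar\Gamma v)_w-v_w$.

Define $B(r)=\min_{w\in\cT_r}\log(v_w/y_w)$, up to the last time at which $\cT_r$ is nonempty. Away from the endpoints of windows and the times at which an index leaves $\cT_r$, Lemma~\ref{l:sub} applied at a minimizing index gives, almost everywhere,
\begin{equation}\label{e:B}
\dot B\ge c\epsilon\Sigma-2bM^6\sum_{w\in\cT_r}g_w-4\Omega .
\end{equation}

We first bound the losses. When an index leaves, $B$ does not decrease. At an endpoint of a window, \eqref{e:levels} and \eqref{e:band} give $h_w\le e^{-M^2/20}$, so $y_w=e^{a(\zeta_w-b)}(1+\mathcal O(h_w))$ on both sides. Hence $B$ jumps there by $\mathcal O(M\Omega/b)$, and these jumps sum to $o(1)$. By \eqref{e:band}, each $\zeta_w$ moves by at most $2\Omega/b$ while $w\in\cT_r$. With \eqref{e:approx}, this gives
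\[
\int bM^6\sum_{w\in\cT_r}g_w\de r=\mathcal O(M^6\cdot KM\cdot\Omega/b)=o(1).
\]
Also $\Omega|r_*|=o(1)$.

We now bound the gain. Suppose that $w\in\cE$ leaves during $I_i$. At that moment $\zeta_w=b+\Omega/b$, so Lemma~\ref{l:good}(iii) and \eqref{e:levels} give $|\zeta_w-a_i|\le\sqrt\Omega$. By \eqref{e:h}, $h_w\ge e^{\Omega/2}$. At the left endpoint of $I_i$ we had $h_w<1$, so $h_w$ crosses $[1,2]$ while $w\in\cT_r$. For $h_w\in[1,2]$ we have $\gamma_w\ge c\epsilon$ and $g_w\ge\frac12$, and \eqref{e:logh} gives $\dot h_w/h_w\le2a^2g_w$. Therefore $\int a^2\gamma_wg_w\de r\ge c\epsilon$. Summing over $\cE$, we obtain $\int\Sigma\de r\ge c\epsilon K$.

Initially $B\ge-M-\mathcal O(\log M)$. By \eqref{e:B}, it increases by at least $c\epsilon^2K-o(1)=cM^2-o(1)$. Since $y_w\ge e^{-2\Omega}$, some $v_w$ exceeds $1$. This contradicts $|z'_r-z_r|\le\eta$. \qed

\section{Construction of the Score Estimate}\label{s:bias}

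We keep the notation of Appendix~\ref{s:data}. Put $p=p_{r_*}$ and $F(z)=\Phi_{r_*,0}(z)-z$. Then $|F|\le R$ and $\Lip(F)\le e^{R^2}$. Note that $N,R,\eta^{-1}\le M^C$.

\begin{lemma}\label{l:phi}
There are $0<\rho\le e^{-M/2}$, an index $j$, and a smooth function $\varphi$ on $\RR^N$ such that
\[
\|\nabla^k\varphi\|_F\le M^C\rho^{2-k}\quad(k=1,2,3),\qquad -\E_p[F_j\,\Delta\varphi]\ge\alpha:=\frac{\eta^2}{200NR^2}.
\]
\end{lemma}

\begin{proof}
Let $\mathsf P_uF(z)=\E F(z+\sqrt uW)$, $u_1=e^{-M}$ and $u_0=e^{-4R^2}$. Since $p$ is a mixture of standard Gaussians, shifting it by $y$ changes it by at most $|y|$ in total variation.

The function $\mathsf P_{u_1}F$ changes by at most $Re^{-M/2}$ under the shift by $e^{-M}\xi$. On the event of Proposition~\ref{p:amplify}, we therefore have $|F-\mathsf P_{u_1}F|\ge\eta/3$ at $z$ or at $z+e^{-M}\xi$. Hence $\E_p|F-\mathsf P_{u_1}F|^2\ge\eta^2/27$. Consider
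\[
\mathcal D(u)=\E_p\langle F,F-\mathsf P_uF\rangle=\tfrac12\E|F(z)-F(z+\sqrt uW)|^2+\mathcal O(R^2\sqrt{uN}).
\]
Jensen's inequality gives $\mathcal D(u_1)\ge\eta^2/60$, while $|\mathcal D(u_0)|\le Re^{R^2}\sqrt{u_0N}=o(\eta^2)$. By the mean value theorem in $\log u$, some $u\in[u_0,u_1]$ satisfies
\[
-\frac u2\sum_{j=1}^N\E_p[F_j\,\Delta\mathsf P_uF_j]=u\mathcal D'(u)\ge\frac{\eta^2}{400R^2}.
\]
Take $\rho=\sqrt u$ and $\varphi=u\,\mathsf P_uF_j$ for the best index $j$. The derivative bounds follow by differentiating the Gaussian kernel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
\emph{One block.} Let $0<\kappa\le\ell=M^{-C_1}$, where $C_1$ is large. Until $C_1$ is fixed, the constants $C$ do not depend on it. Take a smooth function $0\le\vartheta\le2/\ell$ with integral one, supported in $(r_*-\ell,r_*)$. With $S_r=\Phi_{r,r_*}$, define
\[
f_r=\kappa\,\vartheta(r)\,\nabla(\varphi\circ S_r).
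\]
The first three derivatives of $m_r$ are bounded by $M^C$. So $\nabla S_r-I$, $\nabla^2S_r$ and $\nabla^3S_r$ are bounded by $M^C\ell$ on the support of $\vartheta$, and
\begin{equation}\label{e:fbound}
\|\nabla^kf_r\|_F\le M^C\kappa\,\vartheta(r)\,\rho^{1-k}\qquad(k=0,1,2).
\end{equation}
Since $\frac{\mathrm d}{\mathrm dr}S_r(\widehat z_r)=(\nabla S_rf_r)(\widehat z_r)$, we have
\begin{equation}\label{e:move}
|S_r(\widehat z_r)-\widehat z_{r_*}|\le M^C\kappa\rho\qquad(r_*-\ell\le r\le r_*).
\end{equation}
In particular, $|z_{r_*}-\widehat z_{r_*}|\le M^C\kappa\rho$.

Let $\widehat p$ be the law of $\widehat z_{r_*}$. As in \eqref{e:ratio},
\[
\log\frac{\widehat p}{p}(\widehat z_{r_*})=-\int\bigl(\nabla\cdot f_r+\langle f_r,\nabla\log p_r\rangle\bigr)(\widehat z_r)\de r .
\]
We use the chain rule, \eqref{e:move}, the bound on $\nabla^3\varphi$, and $|\nabla\log p_r(z)|\le R+|z|$. These give
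\[
\log\frac{\widehat p}p(z)=-\kappa\Delta\varphi(z)+\mathcal O\bigl(M^C\kappa\,(\ell+\rho+\rho|z|)\bigr).
\]
Under $p$, the norm $|z|$ is stochastically dominated by $R+|W|$. Exponentiating, we obtain
\begin{equation}\label{e:density}
\bigl\|\widehat p/p-1+\kappa\Delta\varphi\bigr\|_{L^2(p)}\le M^C\kappa\,(\ell+\rho).
\end{equation}
After time $r_*$ the estimate is exact. By Lemma~\ref{l:phi}, once $C_1$ is fixed large enough,
\[
\E(\widehat z_0-z_0)_j=\E_p\bigl[F_j\,(\widehat p/p-1)\bigr]+\E(\widehat z_{r_*}-z_{r_*})_j\ge\kappa\bigl(\alpha-M^C(\ell+\rho)\bigr)\ge\frac{\kappa\alpha}2 .
\]

Now replace $X$ by $e^{-r_+}X$. This shifts time so that the flow ends at $r_+$. The coordinates of the new data are at most $CR\sqrt\eta\le1$. Returning to the variables $(t,x)$ changes only constants, and the error vanishes for $t\le T-\tau-1$. For $0<\theta\le1$, choose $\kappa=\theta M^{-C_2}$ with $C_2$ large. By \eqref{e:fbound} and \eqref{e:density}, we have a smooth gradient error on $\RR^N$ such that
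\begin{equation}\label{e:block}
\|\nabla^k\se_t\|_F\le\theta\rho^{1-k}\ \ (k=0,1,2),\qquad \E(\widehat Y-Y)_j\ge\theta M^{-C},\qquad \Bigl\|\frac{\widehat\varrho_{T-\tau}}{\varrho_{T-\tau}}-1\Bigr\|_{L^2(\varrho_{T-\tau})}\le\theta .
\end{equation}

\emph{Many blocks.} Take $M=\lfloor L^{2c}\rfloor$, with $c$ so small that $L$ exceeds all the fixed powers of $M$ in this proof. Then $\rho\le\exp(-L^c)$. Let $\mu_*$ consist of $\lfloor d/N\rfloor$ independent blocks, with the remaining coordinates equal to zero. The flow acts on the blocks separately, and $\Lip(V_t)\le CR^2\le L$.

Perturb $k_0=\lceil J^2\rceil\le d/N$ of the blocks, with $\theta=J/\sqrt{k_0}$. The bounds on $\se_t$ follow from \eqref{e:block}. Let $u$ be the normalized sum of the $j$th basis vectors of these blocks, and let $\nu,\widehat\nu$ be the laws of $\langle u,Y\rangle,\langle u,\widehat Y\rangle$. Their means differ by
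\[
\beta\ge JM^{-C}\ge J/L .
\]

It remains to bound the total variation. In the variable $z$, each block moves by at most $R+1$. By independence, $\nu$ and $\widehat\nu$ have variance at most $M^C$. Let $y_*$ be the midpoint of the two means. By Cauchy--Schwarz,
\[
\beta^2\le\int|\widehat\nu-\nu|\cdot\int(y-y_*)^2(\widehat\nu+\nu)\le\TV(\widehat\nu,\nu)\,(\beta^2+4M^C).
\]
So $\TV(\widehat\nu,\nu)\ge J^2/(J^2+M^C)$, which is at least $\min(J/L,0.99)$ when $J\ge1$.

If $J<1$, only one block is perturbed. Put $\phi=\widehat\nu/\nu-1$. Then $\E_\nu\phi^2\le J^2$ by \eqref{e:block}, and $\E_\nu|y|^3\le M^C$. H\"older's inequality gives
\[
\beta^3\le\E_\nu|\phi|\cdot\E_\nu\phi^2\cdot\E_\nu|y|^3 .
\]
Hence $\TV(\widehat\nu,\nu)\ge JM^{-C}\ge J/L$.
\end{proof}

\end{document}
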